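\documentclass[reprint,amsmath,amssymb,prl]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Spectral power and phase locking for periodic rhythms of Izhikevich neurons with spike-triggered adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Mean-field models suggest that the spectral power of a neural rhythm measures synchrony, but they are not exact when each Izhikevich neuron carries its own adaptation. In this letter, we test the suggestion without any ansatz. We consider noise-free neurons with purely spike-triggered adaptation ($b=0$), threshold and reset at infinity, and a bounded periodic common input. For every positive adaptation strength, we prove that every non-constant input locks an interval of background drives at each sufficiently low subharmonic. We deduce that the power of the input is comparable to the sum of the squared lengths of the harmonic and finitely many subharmonic locking intervals. The constants depend only on the adaptation parameters, the period and an amplitude bound. The firing rate does not, however, determine the Kuramoto order parameter. For Lorentzian drives, every periodic state of the infinite network with such an input lies in a continuum of states with one firing rate and different order parameters.
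\end{abstract}

\maketitle

\section{Introduction}
EEG and MEG record the summed activity of many neurons, and a rise in spectral power is routinely read as a rise in synchrony. For quadratic integrate-and-fire (QIF) neurons, this reading can be examined in an exact mean-field model \cite{Ott,Luke}, where a conformal mapping gives the Kuramoto order parameter in terms of the firing rate and mean voltage \cite{MPR}.

The reduction has since been carried over to Izhikevich neurons \cite{Chen,Gast,Guerreiro}. In that setting, Byrne \cite{Byrne} observed that large oscillations accompany high synchrony and postulated that synchrony can be inferred from spectral power. As she notes, the reduced model shares the adaptation across the population, and it departs from the spiking network when individual adaptation is strong. Exact equations with individual adaptation are known for a quadratic law that does not depend on the spike train \cite{Pietras}.

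Without individual adaptation, a version of the postulate is classical. A periodically driven QIF neuron is equivalent to Hill's equation, and the spectral gaps are the ranges of background drive in which the neuron is phase locked. Borg \cite{Borg} proved that every non-constant potential opens a gap, and Korotyaev \cite{Korotyaev} compared the $L^2$ norm of the potential with the $\ell^2$ norm of the gap lengths. These results need all neurons to share one potential, which fails as soon as each adapts to its own spikes. Locking and clustering of adapting neurons have been studied for sinusoidal forcing, slow adaptation and weak coupling \cite{Chacron,Kilpatrick,Cheng}. For scalar phase equations that are not of Riccati type, Glutsyuk and Rybnikov \cite{Glutsyuk} showed that \emph{some} forcing produces locking at all rational ratios. We know of no result for adapting neurons that covers \emph{every} waveform.

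In this letter we prove analogues of the theorems of Borg and Korotyaev for spike-triggered adaptation of any strength and time scale. We take $b=0$, infinite threshold and reset, no noise, and a bounded periodic input. We first show that any non-constant input locks neurons arbitrarily close to the onset of firing, which is false for population-level adaptation. We then obtain a two-sided relationship between power and locking for inputs with a given amplitude bound. Finally, we show that the locked neurons of a periodic state can be rearranged so that the order parameter changes while the firing rate does not.

\section{Phase locking for the Izhikevich model}
After shifting and rescaling the voltage as in \cite{Byrne}, a neuron with background drive $\eta$ and $b=0$ obeys
\begin{align*}
\dot v=v^2+\eta+I(t)+s(t)(v_{syn}-v)-u,\qquad \dot u=-au.
\end{align*}
When $v$ reaches $+\infty$ it is reset to $-\infty$, and $u$ increases by $d=u_{jump}$. Throughout, $a,d>0$. Here $I$ is an external current, and $\tau_s\dot s=-s+\kappa r$, where $r$ is the population firing rate. Setting $w=v-s/2$ gives
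\begin{align}
\dot w&=w^2+\eta+Q(t)-u,\label{eq:model}\\
Q&=I+sv_{syn}-s^2/4-\dot s/2.\nonumber
\end{align}
We call $Q$ the \emph{input}, and assume that it is measurable, bounded and $T$-periodic. Writing $\langle\cdot\rangle$ for the average over a period, its power and Fourier coefficients are
\[
P=\langle Q^2\rangle-\langle Q\rangle^2,\qquad \hat Q_n=\langle Q\e^{-2\pi int/T}\rangle .
\]
For a self-sustained rhythm, with $I$ constant, $\kappa\ne0$ and $s$ periodic, $Q$ is constant only if $r$ is. Indeed, $s$ would then be a periodic solution of an autonomous scalar equation.

For coprime $p,q\ge1$, a $p{:}q$ \emph{orbit} is a solution of period $qT$ with $p$ spikes per period. Let $L_{p:q}$ be the set of $\eta$ for which one exists. We call these neurons \emph{locked}, as justified by the case $e_\pm=0$ of the next lemma. Its proof is the classical argument for planar monotone systems \cite{Mottoni,Hale}.

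\begin{lemma}\label{lem:lock}
Fix $\eta$, and let $e_-\le0\le e_+$ be bounded $qT$-periodic functions. If the inputs $Q+e_-$ and $Q+e_+$ both admit $p{:}q$ orbits, then $\eta\in L_{p:q}$, and every solution of \eqref{eq:model} converges to a $p{:}q$ orbit.
\end{lemma}

\begin{proof}
For any $\omega>0$, put $w=-\omega\cot\phi$, $N=\lfloor\phi/\pi\rfloor$ and $y=dN-u$. Then $\phi$ and $y$ are continuous, and
\begin{align}
\dot\phi&=\omega+\omega^{-1}\sin^2\!\phi\,(\eta+Q-\omega^2+y-dN),\label{eq:phase}\\
\dot y&=a(dN-y).\nonumber
\end{align}
Spikes are transversal crossings, so solutions are unique and depend continuously on their initial data. The shift by $(\pi,d)$ is a symmetry.

Take two solutions with inputs $Q_1\le Q_2$, and set $\alpha=\phi_2-\phi_1$ and $\beta=y_2-y_1$. As $N\sin^2\phi$ is locally Lipschitz in $\phi$,
\begin{align*}
\dot\alpha&=c(t)\alpha+\omega^{-1}\sin^2\!\phi_2\,(\beta+Q_2-Q_1),\\
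\dot\beta&=-a\beta+ad(N_2-N_1),
\end{align*}
with $c$ locally bounded. Hence $\{\alpha>0,\beta\ge0\}$ is forward invariant. Every solution $X=(\phi,y)$ with input $Q$ is therefore trapped between shifts of the two given orbits, and the sequence $X_j=X(jqT)-jp(\pi,d)$ is bounded.

If $Q_1=Q_2$, the opposite quadrant is invariant too. If $\alpha$ or $\beta$ ever vanishes, the two solutions either coincide or enter one of these quadrants. Thus $\alpha$ and $\beta$ eventually have fixed signs. Applying this to $X(t)$ and $X(t+qT)-p(\pi,d)$ shows that both components of $X_j$ are eventually monotone. Their limit is the initial point of a $p{:}q$ orbit.
\end{proof}

In particular, each $L_{p:q}$ is an interval, and different ratios give disjoint intervals.

Orbits can also be described by their spike trains $\mathbf t=(t_j)_{j\in\mathbb Z}$. Let $\lambda_j(\mathbf t;Q)$ be the lowest Dirichlet eigenvalue on $(t_{j-1},t_j)$ of
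\[
-\partial_t^2-Q(t)+d\sum_{i<j}\e^{-a(t-t_i)} .
\]
By the substitution $w=-\dot\psi/\psi$, a train with $t_{j+p}=t_j+qT$ belongs to a $p{:}q$ orbit if and only if
\begin{align}
\eta=\lambda_j(\mathbf t;Q)\quad\text{for all }j.\label{eq:train}
\end{align}
Note that $\lambda_j$ increases with each $t_i$, $i<j$. Let $\eta_{p:q}$ be its value for $Q=0$ and an evenly spaced train.

\begin{lemma}\label{lem:upper}
If $\langle Q\rangle=0$ and $|Q|\le K$, then every $\eta\in L_{p:q}$ satisfies $|\eta-\eta_{p:q}|\le\min(K,C\sqrt P)$, where $C$ depends only on $a,d,T,K,p,q$.
\end{lemma}

\begin{proof}
Choose evenly spaced trains $\mathbf t^-\le\mathbf t\le\mathbf t^+$ that touch the train of the orbit at indices $j_-$ and $j_+$. Then $\lambda_{j_-}(\mathbf t^-;Q)\le\eta\le\lambda_{j_+}(\mathbf t^+;Q)$. By the Rayleigh principle, these bounds differ from $\eta_{p:q}$ by at most $\int|Q|\chi^2$, where $\chi$ is a normalised ground state with or without $Q$. These ground states are uniformly bounded.
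\end{proof}

A constant input therefore locks only countably many values of $\eta$.

\section{Subharmonic locking near the onset of firing}
Let $\eta_c$ be the bottom of the spectrum of $-\partial_t^2-Q$ on the line. A neuron without adaptation begins to fire at $\eta_c$. Its rate then increases strictly until it reaches $1/T$, so there are no subharmonic locking intervals of positive length. The same holds for population-level adaptation, which is just part of $Q$. Individual adaptation changes this for every waveform.

\begin{theorem}\label{thm:rigid}
Let $a,d>0$, and let $Q$ be bounded, $T$-periodic and non-constant. There are $c>0$ and an integer $m\ge0$ such that
\[
|L_{1:q}|\sim c\,q^{-3-2m}\qquad(q\to\infty),
\]
and these intervals accumulate at $\eta_c$.
\end{theorem}

Suppose the drives have a density that is positive near $\eta_c$. Then a positive fraction of the neurons is locked if and only if the input oscillates.

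The idea is that a slowly firing neuron feels only its last spike, whose effect is a scattering phase shift. If the intervals were closed, this shift would not depend on the time of the spike. We continue it to a pole in the complex plane, where that dependence is explicit. The pole is a periodic counterpart of the redundant poles found by Ma \cite{Ma} for the exponential potential.

\begin{proof}
\emph{Floquet solutions.} We use the following standard facts \cite{Eastham}. The discriminant $\Lambda(\eta)$ of $\ddot\psi+(\eta+Q)\psi=0$ decreases from $+\infty$ to $2$ on $(-\infty,\eta_c]$, with $\Lambda'<0$, and the Floquet solutions there have no zeros. Hence $\Lambda(\eta(k))=2\cos kT$ defines an even holomorphic function
\[
\eta(k)=\eta_c+Mk^2+O(k^4),\qquad M>0,
\]
on a thin symmetric neighbourhood $\Omega$ of the segment $[-ia/2,ia/2]$. It is a simple eigenvalue of $H(k)=-(\partial_t+ik)^2-Q$ on $T$-periodic functions. The eigenfunction $F_0(t,k)$, normalised by $F_0(0,k)=1$, is holomorphic in $k$, has no zeros, and is positive for imaginary $k$. Write $\psi_k=\e^{ikt}F_0$.

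\emph{The solution after a spike.} Define
\[
F_n=R_nF_{n-1},\qquad R_n(k)=\big(\eta(k)-H(k+ina)\big)^{-1}.
\]
The inverse exists unless $\cos((k+ina)T)=\cos kT$. In $\Omega$, this happens only for $n=1$ and $k=k_*:=-ia/2$. For large $n$, the Fourier symbol of $(\partial_t+ik-na)^2$ at frequency $\xi$ has modulus at least a constant times $n^2+\xi^2$. Thus $R_n$ is $O(n^{-2})$ on $L^2$ and $O(1)$ from $L^2$ to $H^2$. The series
\[
J(k,t,u)=\sum_{n\ge0}u^n\frac{F_n(t,k)}{F_0(t,k)}
\]
is therefore entire in $u$ and holomorphic in $k\in\Omega\setminus\{k_*\}$, with values in the periodic $C^1$ functions of $t$. For $u(t)=A\e^{-at}$, substitution shows that
\begin{align}
f(t)=\psi_k(t)\,J(k,t,u(t))\label{eq:jost}
\end{align}
solves $\ddot f+(\eta(k)+Q-u)f=0$.

Let $k\in[0,ia/2]$ and $A\ge0$. The real function $h=f/\psi_k$ satisfies $\partial_t(\psi_k^2\dot h)=u\psi_k^2h$, with $h\to1$ and $\psi_k^2\dot h\to0$ as $t\to\infty$. Integrating backwards gives
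\begin{align}
J(k,t,u)\ge1\qquad(k\in[0,ia/2],\ u\ge0).\label{eq:pos}
\end{align}
Near $k=0$ we may therefore define the phase shift
\[
\delta(k,x,u)=\frac1{2i}\log\frac{J(k,x,u)}{J(-k,x,u)},\qquad 0\le u\le2d.
\]
It is odd in $k$, vanishes at $u=0$, and equals $\arg J$ for real $k$. Write
\[
\delta(k,x,d)=kD(k,x),\qquad D=\sum_{j\ge0}D_j(x)k^{2j}.
\]

\emph{Some $D_j$ is not constant.} Let $G=F_0(\cdot,k_*)$ and $\tilde G=F_0(\cdot,-k_*)$, both positive. As $k_*+ia=-k_*$, the function $\eta(k)-\eta(k+ia)$ vanishes at $k_*$, with derivative $2\eta'(k_*)\neq0$. The spectral projection of $H(-k_*)$ is $h\mapsto\tilde G\langle Gh\rangle/\langle G\tilde G\rangle$. Hence $F_1$ has a simple pole at $k_*$, with residue $C_*\tilde G$, where
\[
C_*=\frac{\langle G^2\rangle}{2\eta'(k_*)\langle G\tilde G\rangle}\ne0 .
\]
Since $R_{n+1}(k_*)=R_n(-k_*)$ for $n\ge1$, the residue of $F_{n+1}$ is $C_*F_n(\cdot,-k_*)$. Summing and using \eqref{eq:pos}, we find
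\begin{align}
\mathop{\rm Res}_{k=k_*}\frac{J(k,x,d)}{J(-k,x,d)}=C_*d\,\frac{\tilde G(x)}{G(x)}.\label{eq:residue}
\end{align}

Suppose all the $D_j$ are constant. The quotient on the left is then independent of $x$ near $k=0$, and so throughout $\Omega$. By \eqref{eq:residue}, $\psi_{-k_*}/\psi_{k_*}$ is a multiple of $\e^{-at}$. Its derivative is a non-zero Wronskian divided by $\psi_{k_*}^2=\e^{at}G^2$, so $G$ is constant. Then $\e^{at/2}$ solves Hill's equation and $Q$ is constant, a contradiction. Let $D_m$ be the first non-constant coefficient.

\emph{The locking intervals.} Put $\ell=qT$ and $d_\ell=d/(1-\e^{-a\ell})$. By \eqref{eq:train}, there is exactly one drive $\mu_q(x)$ with a $1{:}q$ orbit that spikes at time $x$, and $L_{1:q}$ is the range of $\mu_q$. Along this orbit $u=d_\ell\e^{-a(t-x)}$ on $(x,x+\ell)$.

For small $k>0$, the argument of \eqref{eq:jost} increases strictly, because $\im(\bar f\dot f)$ is constant and $\arg f=kt+O(1)$. The real solution $\im(f(t)\bar f(x))$ thus has consecutive zeros at $x$ and $x+\ell$ exactly when
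\[
k\ell+\delta(k,x,d_\ell\e^{-a\ell})-\delta(k,x,d_\ell)=\pi .
\]
This reads $k[\ell-D(k,x)+O(\e^{-a\ell})]=\pi$, where the error bound also holds for the first derivatives in $k$ and $x$. For large $q$ it has a $C^1$ solution $k_q(x)=\pi/\ell+O(\ell^{-2})$, and $\mu_q=\eta(k_q)\to\eta_c$. Implicit differentiation gives, uniformly in $x$,
\begin{align}
\mu_q'(x)=\frac{2M\pi^{2m+2}}{\ell^{2m+3}}\big(D_m'(x)+o(1)\big).\label{eq:slope}
\end{align}
Integrating in $x$ completes the proof.
\end{proof}

\section{Relationship between spectral power and locking}
Two neurons in the same locking interval fire at the same rate and keep a periodic phase relation. The squared length of the interval measures the set of such pairs of drives. We now show that a sum of these squares is equivalent to the spectral power.

\begin{theorem}\label{thm:power}
For all $a,d,T,K>0$ there are $C$ and $q_*$ such that every $T$-periodic input with $|Q|\le K$ satisfies
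\[
\frac PC\le\sum_{n=1}^\infty|L_{n:1}|^2+\sum_{q=2}^{q_*}|L_{1:q}|^2\le CP .
\]
\end{theorem}

\begin{proof}
Shifting $\eta$ and doubling $K$, we assume $\langle Q\rangle=0$. By Lemma~\ref{lem:upper}, we may assume $P>0$. Implied constants depend only on $a,d,T,K$.

\emph{Fast neurons.} We claim that, for all $n$ above a threshold depending only on $a,d,T,K$,
\begin{align}
|L_{n:1}|=2|\hat Q_n|+O(\sqrt P/n).\label{eq:fast}
\end{align}
Take $\omega=n\pi/T$ in \eqref{eq:phase}. Let $\phi_0,N_0,u_0$ describe the evenly spaced orbit for $Q=0$ with $\phi_0(x)=0$. The range of $u_0$ has length $d$ and, by eigenvalue comparison, contains $\eta_{n:1}-\omega^2$. Hence $B=\eta_{n:1}-\omega^2-u_0$ satisfies $|B|\le d$, and $\phi_0=\omega(t-x)+O(1/n)$ on $[x,x+T]$.

For a constant $e$ and a bounded function $z$, solve
\[
\dot\phi=\omega+\frac{\sin^2\!\phi}{\omega}\big[B-d(N-N_0)+Q+e+z\big]
\]
on this interval, with $\phi(x)=0$. Put $\alpha=\phi-\phi_0$ and $\epsilon=\sqrt P+|e|+\sup|z|$. Since $|N-N_0|\sin^2\phi\le|\alpha|$,
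\[
\big|\omega\dot\alpha-(Q+e+z)\sin^2\!\phi\big|\le2d|\alpha| .
\]
Gronwall's inequality gives $\sup|\alpha|=O(\epsilon/n)$. For bounded $\epsilon$, integration then yields
\begin{align}
\frac{2\omega}T\alpha(x+T)={}&e-\re(\hat Q_n\e^{2i\omega x})\nonumber\\
&+O(\sup|z|+\epsilon/n).\label{eq:return}
\end{align}
If $\alpha(x+T)=0$, extend $\alpha$ periodically and let $\tilde z$ be the periodic solution of $\partial_t\tilde z=-a\tilde z+ad(N-N_0)$. As $\dot\phi_0\ge\omega/2$, we have $\langle|N-N_0|\rangle=O(\sup|\alpha|)$. Thus, with no restriction on $\epsilon$,
\begin{align}
\sup|\tilde z|=O(\epsilon/n).\label{eq:feedback}
\end{align}

An $n{:}1$ orbit with a spike at $x$ corresponds to $\alpha(x+T)=0$, $e=\eta-\eta_{n:1}$ and $z=\tilde z$. Lemma~\ref{lem:upper} gives $|e|\le K$, and \eqref{eq:feedback} gives $\sup|z|=O((\sqrt P+|e|)/n)$. By \eqref{eq:return},
\begin{align}
e=\re(\hat Q_n\e^{2i\omega x})+O(\sqrt P/n),\label{eq:edge}
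\end{align}
which is the upper bound in \eqref{eq:fast}.

Conversely, take $z=0$. The right side of \eqref{eq:return} changes sign between $e=\pm2\sqrt P$, so it vanishes at some $e$, and this $e$ satisfies \eqref{eq:edge}. We obtain an $n{:}1$ orbit for the drive $\eta_{n:1}+e$ and the input $Q-\tilde z$. Now choose $x$ to maximise and to minimise the leading term of \eqref{eq:edge}. By Lemma~\ref{lem:lock} and \eqref{eq:feedback}, $L_{n:1}$ contains all $\eta$ with $|\eta-\eta_{n:1}|\le|\hat Q_n|-O(\sqrt P/n)$. This proves \eqref{eq:fast}.

For any fixed $q_*$, the upper bound of the theorem follows from \eqref{eq:fast}, Lemma~\ref{lem:upper} and Parseval's identity.

\emph{Weak inputs.} For each fixed $n$ there is $c_n>0$ with
\begin{align}
|L_{n:1}|\ge c_n|\hat Q_n|-o(\sqrt P)\qquad(P\to0).\label{eq:weak}
\end{align}
To see this, regard $(\lambda_1,\dots,\lambda_n)$ as a function of $(t_1,\dots,t_n)$ and $Q\in L^2$. It is $C^1$, since each $\lambda_j$ is a simple zero of a $C^1$ shooting function. At $Q=0$ and an evenly spaced train, its Jacobian in the spike times is circulant, with zero row sums and positive off-diagonal entries. The kernel therefore consists of the constant vectors, and the range of the vectors with zero sum.

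Fixing one spike at $x$, the implicit function theorem solves \eqref{eq:train}, with
\begin{align*}
\eta={}&\eta_{n:1}-\frac1n\sum_{j=1}^n\int_0^{T/n}\!\chi(\tau)^2Q\Big(x+\frac{jT}n+\tau\Big)\dd\tau\\
&+o(\sqrt P).
\end{align*}
Here $\chi$ is the normalised ground state for $Q=0$. The error is uniform in $x$, as changing $x$ amounts to translating $Q$. The $n$th Fourier coefficient of the linear term is $-\hat Q_n\int\chi^2\e^{2i\omega\tau}\dd\tau$, with $\omega=n\pi/T$.

This integral is not zero. Since $u$ decreases between spikes, $\chi$ is concave, or first convex and then concave. It thus has a single maximum $\tau_*$. The function $\cos(2\omega\tau-\omega\tau_*)-\cos\omega\tau_*$ has the same sign as $(\chi^2)'$, so their product has a positive integral. Integrating by parts gives the assertion, and \eqref{eq:weak} follows.

\emph{General inputs.} Suppose the lower bound fails. Then there are inputs $Q_j$, of power $P_j>0$, for which the sum with $q_*=j$ is at most $P_j/j$. By \eqref{eq:fast}, the power of $h_j=Q_j/\sqrt{P_j}$ in harmonics above $n$ is $O(1/j+1/n)$. Along a subsequence, therefore, $h_j\to h$ in $L^2$, with $\langle h\rangle=0$ and $\langle h^2\rangle=1$, and $P_j\to P_\infty$.

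If $P_\infty=0$, choose $n$ with $\hat h_n\ne0$. Then \eqref{eq:weak} gives a contradiction. If $P_\infty>0$, then $Q_j$ tends in $L^2$ to a bounded non-constant input. By Theorem~\ref{thm:rigid}, some $\mu_q$ is non-constant for this limit. As $\mu_q(x)$ is continuous in $Q\in L^2$, the lengths $|L_{1:q}|$ stay away from zero along the sequence, which is again a contradiction.
\end{proof}

This also bounds the locked \emph{fraction} of a population. Suppose that the drives have a continuous positive density, such as a Lorentzian, and that the bandwidth is limited by $\langle\dot Q^2\rangle\le K'P$. By \eqref{eq:fast}, a fixed finite number of intervals then carries half of the lower bound. By Lemma~\ref{lem:upper}, they lie in a fixed bounded set. Hence the locked fraction is at least $c\sqrt P$, where $c>0$ depends only on $a,d,T,K,K'$ and the density.

The constants above are not explicit. For small jumps there is an explicit bound, which is uniform in $a$ and so allows the adaptation strength $d/a$ to be large.

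\begin{proposition}\label{prop:sharp}
Let $Q$ be bounded and $T$-periodic, and let $g_n$ be the length of the $n$th gap of $-\partial_t^2-Q$. For all $a,d>0$,
\[
|L_{n:1}|\ge g_n-nd,\qquad \sum_ng_n\ge\sqrt{2P},
\]
and the constant $2$ is optimal. In particular, $\liminf_{d\to0}\inf_a\sum_n|L_{n:1}|\ge\sqrt{2P}$.
\end{proposition}

The classical trace formula \cite{Trubowitz} gives the second inequality with $\sqrt P$ on the right. The energy identity used to sharpen it is in the spirit of \cite{Korotyaev}.

\begin{proof}
At either edge $\eta_n^\pm$ of the gap, the neuron without adaptation has an $n{:}1$ orbit. Its spikes generate a periodic recovery variable with $U-nd\le u_\pm\le U$, where $U=nd/(1-\e^{-aT})$. It is thus an orbit of \eqref{eq:model} with input $Q+\eta_n^\pm-\eta+u_\pm$. Lemma~\ref{lem:lock} applies whenever $\eta_n^-+U\le\eta\le\eta_n^++U-nd$.

Let $g=\sum g_n$, which we may assume finite. The quasi-momentum $k(\eta)\sim\sqrt\eta$ maps the upper half-plane into the first quadrant. On the $n$th gap it equals $n\pi/T+i\gamma$, with $\gamma=0$ at the edges. On the real line, $\sigma=\im k^2$ vanishes outside the gaps. The Parseval identity for the KdV actions \cite{Kappeler} states that $\int\sigma=\pi P/4$.

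The Poisson extension of $\sigma$ is $\im(k^2-\eta)$, so its half-Laplacian on the gaps is $|\partial|\sigma=1+(\gamma^2)'$. Let $\sigma_n$ be the restriction of $\sigma$ to the first $n$ gaps. On each gap $\int\gamma(\gamma^2)'=0$. The band lengths tend to infinity, so the remaining gaps contribute $o(1)$, and
\[
\int\sigma_n|\partial|\sigma_n=\int\sigma_n+o(1)\qquad(n\to\infty).
\]
Symmetric decreasing rearrangement does not increase this energy \cite{Lieb}. The semicircle $\sqrt{g^2/4-\eta^2}$ has half-Laplacian $1$ on its support and energy $\pi g^2/8$. Pairing it with the rearrangement and applying Cauchy--Schwarz gives $(\int\sigma_n)^2\le(\pi g^2/8)\int\sigma_n|\partial|\sigma_n$. In the limit, $\pi P/4\le\pi g^2/8$.

Finally, the Lam\'e input $-2\nu\,{\rm sn}^2(t|\nu)$ has a single gap, of length $\nu$, and $P\sim\nu^2/2$ as $\nu\to0$. Rescaling to period $T$ preserves $g^2/P$.
\end{proof}

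\section{Firing rate and the Kuramoto order parameter}
The order parameter $Z$ is the population average of $\e^{i\theta}$, where $v=\tan(\theta/2)$. In the reduced model with Lorentzian half-width $\Delta$ and mean voltage $V$,
\begin{align}
Z=\frac{1-\bar W}{1+\bar W},\qquad W=\pi r+iV,\label{eq:conformal}
\end{align}
and $\dot r=\Delta/\pi+(2V-s)r$ \cite{MPR,Byrne}. The history of the firing rate therefore determines $Z$. We show that this fails for the spiking network.

A \emph{state} of the infinite network is a probability measure on triples $(\eta,v(\cdot),u(\cdot))$ that solve the model for all time with a common $s$. The drive has a prescribed density $\rho$, and $\tau_s\dot s=-s+\kappa r$, where $r$ is the expected spike train. The state is $T$-periodic if it, $s$ and $I$ are invariant under the time shift by $T$.

\begin{theorem}\label{thm:hidden}
Let $a,d>0$. Consider a $T$-periodic state whose input is bounded and non-constant, with $\rho$ continuous and positive at $\eta_c$. There are periodic states, indexed by $\varepsilon\in[-1,1]$, with the same $r$ and $s$ and with order parameters
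\[
Z_\varepsilon(t)=Z(t)+\varepsilon\zeta(t),
\]
where $\zeta$ is continuous and not identically zero. They are obtained by delaying locked neurons by multiples of $T$.
\end{theorem}

\begin{proof}
\emph{Two intervals with common spike phases.} By Lemma~\ref{lem:lock} and shift invariance, almost every neuron with $\eta\in L_{1:q}$ is on a $1{:}q$ orbit. Let $m_q$ be the mass distribution of these neurons over the spike phase $x\in[0,T)$. Each of the $q$ translates of the orbit with phase $x$ carries the weight $m_q/q$.

For large $q$, the total mass of $m_q$ is at least $c|L_{1:q}|$. Since $\eta=\mu_q(x)$, Eq.~\eqref{eq:slope} shows that $m_q$ has a density bounded by $C|L_{1:q}|$. This density is therefore positive on a set of length at least $c/C$, independently of $q$.

Fix an integer $j>CT/c$ and a large even $q_0$. Among $q_0,2q_0,\dots,2^jq_0$ there are two values, $q$ and $nq$ with $2\le n\le2^j$, for which these sets overlap in positive measure. Thus the density
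\[
h=\min\big(m_q/q,\ m_{nq}/(nq)\big)
\]
has a positive integral.

\emph{An exchange that preserves the spikes.} Put $\ell=qT$. Let $\mathcal A_x$ consist of the $1{:}q$ orbit that spikes at $x$ and the $n$ orbits of type $1{:}nq$ that spike at $x+(l+\frac12)\ell$, $0\le l<n$. Together they spike once at each point of $x+(\ell/2)\mathbb Z$. Let $\mathcal B_x$ be this group delayed by $\ell/2$, which is a multiple of $T$. The two groups have the same drives and the same combined spike train.

Regard the groups as sums of point masses. For an interval $E\subset[0,T)$, add
\[
\varepsilon\int_Eh(x)(\mathcal A_x-\mathcal B_x)\dd x
\]
to the state. By the choice of $h$, the result is a probability measure. It has the same $\rho$ and $r$, so it is again a state with the same $s$, and it has period $n\ell$. Its order parameter is $Z+\varepsilon\zeta$, where $\zeta(t)=\int_Eh(x)\Xi(t,x)\dd x$ and
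\[
\Xi(t,x)=\sum_{\mathcal A_x}\e^{i\theta(t)}-\sum_{\mathcal B_x}\e^{i\theta(t)}
\]
is continuous. It suffices to show that $\Xi(x,x)\ne0$ for all $x$, since we may then take $E$ to be a short interval with $\int_Eh>0$.

\emph{The phases differ.} At time $x$, one neuron of each group is spiking, and these two terms cancel. Every other neuron last spiked a time $\tau\ge\ell/2$ earlier, with $\tau\in T\mathbb Z$. By \eqref{eq:jost}, its voltage is
\[
w=-\re(\dot f/f)-\im(\dot f/f)\cot(k\tau+O(k)),
\]
where $k$ is $\pi/\ell$ or $\pi/(n\ell)$, up to $O(\ell^{-2})$. Moreover,
\begin{align*}
\dot f/f&=\dot\psi_k/\psi_k+O(\e^{-a\tau})\\
&=-w_0+ik\,\psi_0^{-2}/\langle\psi_0^{-2}\rangle+O(\ell^{-2}),
\end{align*}
with $w_0=-\dot\psi_0/\psi_0$. Here we used that $\re(\dot\psi_k/\psi_k)$ is even in $k$, while $\im(\dot\psi_k/\psi_k)$ is proportional to $|\psi_k|^{-2}$ and has mean $k$.

Let $\theta_0$ be the phase of the voltage $w_0(x)+s(x)/2$. Then
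\[
1-\cos(\theta-\theta_0)=c(x)k^2\cot^2k\tau+O(\ell^{-3}),
\]
where $c(x)$ is continuous, positive and the same for all the neurons. The $1{:}q$ neuron of $\mathcal B_x$ has $k\tau\to\pi/2$ and does not contribute at leading order. The slower neurons of $\mathcal A_x$ and $\mathcal B_x$ contribute through
\begin{align*}
\sum_{l=0}^{n-1}\cot^2\frac{(2l+1)\pi}{2n}&=n(n-1),\\
\sum_{l=1}^{n-1}\cot^2\frac{l\pi}n&=\frac{(n-1)(n-2)}3,
\end{align*}
respectively. Hence
\[
\re\big(\e^{-i\theta_0}\Xi(x,x)\big)=-\frac{2\pi^2c(x)(n^2-1)}{3n^2\ell^2}+O(\ell^{-3}).
\]
As $n$ is bounded, this is non-zero for all $x$ once $q_0$ is large.
\end{proof}

Wherever $\zeta(t)\ne0$, the synchrony $|Z_\varepsilon(t)|$ varies with $\varepsilon$. Furthermore, $Z_\varepsilon(t)$ moves along a line, whereas \eqref{eq:conformal} confines $Z$ to a circle when $r$ is fixed. The conformal mapping can therefore hold for at most two members of the family, whatever their mean voltages.

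\section{Discussion}
We have examined the proposal of \cite{Byrne} in the spiking network itself, for periodic rhythms and spike-triggered adaptation. If synchrony means phase locking, the proposal holds. Every rhythm locks some of the slowest neurons, and its power is comparable to a measure of the locked pairs. If synchrony means the Kuramoto order parameter, even the full history of the firing rate does not determine it exactly. Both conclusions rest on the subharmonic intervals of Theorem~\ref{thm:rigid}, which a model with population-level adaptation does not have.

The existence of a self-sustained rhythm is taken as given here. The constants in Theorem~\ref{thm:power} come from compactness. Theorem~\ref{thm:hidden} gives no lower bound on the change in $Z$ and does not address collective stability, so it is compatible with \eqref{eq:conformal} being a good approximation.

The restriction $b=0$ is used to make the dynamics between spikes linear in $\psi$. A voltage-dependent recovery term is covered if it acts at the population level, as it is then part of the input. Individual recovery with $b\ne0$, finite resets, noise and aperiodic rhythms remain open.

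\end{document}
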